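# Sharp Generalization Error of SGD under Gradient Dominance: A Threshold at Condition Number Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the gradient dominance condition, stochastic gradient descent (SGD) generalizes early in training because it is stable, and late in training because empirical minimizers generalize. We ask how large the generalization error can be in between. For smooth losses and step sizes at most $c/(t+1)$, we determine the worst-case error up to constant factors, for every sample size $n$ and every iteration. For step sizes of order $1/(t\log t)$, the error is $O(n^{-1/2})$ throughout training if and only if the condition number $\kappa$ is at most $3$. For larger $\kappa$, it can rise to $n^{-2/(\kappa+1)}$, up to an explicit logarithmic factor, before it falls again. This happens even when every data set can be fitted with zero loss, which disproves a time-independent bound of Zhou, Liang and Zhang.

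## 1 Introduction

A learning problem is specified by a distribution $\mathcal D$ on a set $\mathcal Z$ and a loss $\ell(w;z)$ with parameter $w\in\mathbb R^d$. The learner would like to solve
$$\min_w\ f(w):=\mathbb E_{z\sim\mathcal D}\,\ell(w;z).\tag{PRM}$$
It only sees an i.i.d. sample $S=(z_1,\dots,z_n)$, so it runs an algorithm such as SGD on
$$\min_w\ f_S(w):=\frac1n\sum_{i=1}^n\ell(w;z_i).\tag{ERM}$$
The generalization error of the $T$-th iterate is $|f(w_T)-f_S(w_T)|$.

Zhou, Liang and Zhang (2018) proposed to bound this error by using the optimization path inside a stability analysis. For gradient dominant empirical risks, they state a mean square bound whose only $T$-dependent term is multiplied by $\sqrt{\mathbb E f_S^*}$, where $f_S^*=\min f_S$. When the data can be interpolated, their bound is therefore $O(1/n)$ at all times. The underlying idea is that fast convergence shrinks the gradients through which a sample perturbs the iterates.

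However, convergence does not prevent a perturbation that has already entered from growing. It is thus natural to ask which of the two effects wins, and how large the generalization error can become on the way to a minimizer. This paper answers both questions.

### Our Contributions

Let the losses be $L$-smooth, let every $f_S$ be $\gamma$-gradient dominant, and put $\kappa=L/\gamma$. We show that the worst-case generalization error at iteration $T$ has order
$$\frac1{\sqrt n}+e^{-2\gamma\tau_T}\min\Big\{1,\frac{m_T}{n}\Big\}.$$
Here $\tau_T$ is the sum of the first $T$ step sizes, and $m_T$ is an explicit quantity that counts the samples SGD can have memorized. The upper and lower bounds match without logarithmic factors.

The maximum over $T$ has order $n^{-1/2}+(ne^{L\tau_n})^{-2/(\kappa+1)}$. For the step sizes of Zhou, Liang and Zhang, this gives a threshold at $\kappa=3$. At or below it, the mean square error is $O(1/n)$ at all times, with or without interpolation. Above it, this conclusion fails even with interpolation.

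### Related Works

The stability approach was developed by Bousquet and Elisseeff (2002) and Elisseeff et al. (2005). For smooth nonconvex losses and step sizes $c/t$, Hardt et al. (2016) bounded the expected gap of SGD by $O(T^{cL/(1+cL)}/n)$. We use their expansion recursion and their idea of setting aside the samples drawn early. Zhang et al. (2022) gave lower bounds on uniform stability, which do not by themselves bound the generalization error from below.

Under gradient dominance, Charles and Papailiopoulos (2018) proved stability of near-minimizers. Lei and Ying (2021) bounded the expected gap by $O(1/n)$ plus a multiple of the optimization error. Nikolakakis et al. (2023), Vary et al. (2026) and Nguyen-Cung and Nguyen (2026) give further bounds of this type. These results are designed for the end of training. Our analysis also uses stability of gradients (Lei 2023), and it sums one-step changes of the gap of the kind considered by Roberts (2021).

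Lower bounds in which a gradient method stores its sample in its iterates are known for nonsmooth convex losses (Amir et al. 2021; Schliserman et al. 2024; Vansover-Hager et al. 2025). We borrow this idea. Our construction must in addition respect the exact constants $L$ and $\gamma$ for every data set, since any loss in them changes the exponent.

## 2 Preliminary and Memory of SGD

Starting from a fixed $w_0$, SGD draws independent uniform indices $\xi_t\in[n]$ and sets
$$w_{t+1}=w_t-\alpha_t\nabla\ell(w_t;z_{\xi_t}).\tag{SGD}$$
Fix $0<\gamma<L$, $M>0$, $\nu>0$ and $0<c<\min\{1/L,1/(2\gamma)\}$. We allow any deterministic step sizes with
$$0<\alpha_t\le \frac c{t+1}.$$
This includes both schedules of Zhou, Liang and Zhang, namely $c/(t+2)$ and $c/((t+2)\log(t+2))$. The range of $c$ is the one in their gradient dominance theorems. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $L,\gamma,M,\nu,c$.

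**Assumption 1.** For all $z,z'\in\mathcal Z$:

1. $\ell(\cdot;z)$ is nonnegative, its gradient is $L$-Lipschitz, and $\ell(w_0;z)\le M$;
2. $\|\nabla\ell(w;z)-\nabla\ell(w;z')\|\le\nu$ for all $w$.

**Assumption 2.** For every $S\in\mathcal Z^n$ and every $w\in\mathbb R^d$,
$$\|\nabla f_S(w)\|^2\ge2\gamma\,(f_S(w)-f_S^*).$$

We do not assume globally bounded losses, because a bounded function that is gradient dominant on all of $\mathbb R^d$ is constant. Losses and gradients turn out to be bounded along the iterates (Lemma 1).

Write
$$\tau_t=\sum_{s<t}\alpha_s,\qquad r_t=e^{-\gamma\tau_t},\qquad \Lambda_m=me^{L\tau_m}.$$

**Definition 1.** The *memory* of SGD at iteration $T$ is
$$m_T:=\min\{m\ge1:\ \Lambda_m\ge e^{(L+\gamma)\tau_T}\}.$$
We also put $\Gamma_T:=r_T^2\min\{1,m_T/n\}$.

To interpret this definition, note that a perturbation of size $1/m$ made at step $m$ can grow to $e^{L(\tau_T-\tau_m)}/m$ by step $T$. At $m=m_T$ this matches $r_T$, which is the scale of the remaining distance to the minimizers.

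The step size condition gives, for $1\le m\le t$,
$$\tau_t\le c\log(et),\qquad \tau_t-\tau_m\le c\log(t/m).\tag{1}$$
In particular $\Lambda_1\le4$, $\Lambda_{m+1}\le4\Lambda_m$, and $e^{\gamma\tau_T}\le T$ for $T\ge3$. Hence
$$\Lambda_{m_T}\le4e^{(L+\gamma)\tau_T},\qquad m_T\le\max\{T,3\}.\tag{2}$$

For a random vector $X$, let $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. We use the following moment inequality with $p=4$.

**Proposition 1** (Nguyen-Cung and Nguyen 2026, Section 2.1). *Let $X_1,\dots,X_k$ be Hilbert-valued functions of independent variables $z_1,\dots,z_k$. Suppose that $\mathbb E[X_i\mid (z_j)_{j\ne i}]=0$, that $\|\mathbb E[X_i\mid z_i]\|\le A$, and that changing $z_j$ changes $X_i$ by at most $\beta$ whenever $j\neq i$. Then, for $p\ge2$,*
$$\Big\|\sum_iX_i\Big\|_{L^p}\le15pk\beta+2A\sqrt{pk}.$$

## 3 Generalization Bound for SGD under Gradient Dominance

We first bound the generalization error at every iteration.

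**Theorem 1** (Mean Square Bound). *Let Assumptions 1 and 2 hold. Then, for all $n$ and $T$,*
$$\|f(w_T)-f_S(w_T)\|_{L^2}\lesssim n^{-1/2}+\Gamma_T.$$
*Consequently, with probability at least $1-\delta$, the generalization error is $\lesssim(n^{-1/2}+\Gamma_T)/\sqrt\delta$.*

*Outline of the Proof of Theorem 1.* The full proof is in Appendix A.1. We split the samples according to whether they are drawn in the first $m_T$ steps.

For the early samples, we compare $w_T$ with the nearest empirical minimizer. They contribute at most a constant times $n^{-1/2}+r_T^2m_T/n$.

For the other samples, we apply stability to the *gradient* of the generalization gap and sum along the path. The gradient gap grows like $e^{L\tau_t}$, while the mean velocity of SGD decays like $r_t$. Their product gains a factor $r_T$ over the usual stability bound. ∎

For $\alpha_t=c/(t+2)$ and $T\ge1$, the bound reads
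$$\frac1{\sqrt n}+T^{-2c\gamma}\min\Big\{1,\ \frac{T^{c(L+\gamma)/(1+cL)}}{n}\Big\}.\tag{3}$$
The falling branch $T^{-2c\gamma}$ is the optimization error, as in Lei and Ying (2021). The other branch improves the rate of Hardt et al. (2016) by the factor $T^{-c\gamma(1+2cL)/(1+cL)}$.

## 4 Lower Bound and the Condition Number Threshold

The next result shows that Theorem 1 cannot be improved at any iteration.

**Theorem 2** (Matching Lower Bound). *For every admissible step size sequence and all $n$ and $T$, there is a problem satisfying Assumptions 1 and 2 with*
$$\mathbb E|f(w_T)-f_S(w_T)|\gtrsim n^{-1/2}+\Gamma_T.$$

*Outline of the Proof of Theorem 2.* The full proof is in Appendix A.3. One coordinate decays like $r_t$. It supplies the gradient required by Assumption 2, and it acts as a clock that switches small terms of the loss on and off.

These terms record which samples were drawn and encode the record in the *direction* of one very short vector. They then lengthen this vector at the maximal rate $L$. When its length reaches order $r_T$, a last term decodes the direction and lowers the loss of the recorded samples. ∎

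For large $\kappa$, the lower bound (3) at $m_T\asymp n^{3/4}$ exceeds the rate $T^{cL}n^{-1-cL}\log n$ stated as a stability upper bound by Zhang et al. (2022). The excess comes from samples drawn early in the first pass.

Let $\mathcal G_n$ be the supremum of $\|f(w_T)-f_S(w_T)\|_{L^2}$ over all $T$ and all problems satisfying Assumptions 1 and 2.

**Corollary 1** (Time-Uniform Rate). *If $\sum_t\alpha_t=\infty$, then*
$$\mathcal G_n\asymp n^{-1/2}+\big(ne^{L\tau_n}\big)^{-2/(\kappa+1)}.$$

The schedule enters only through the total step length $\tau_n$ of the first $n$ iterations. The two standard schedules give the following rates.

| $\alpha_t$ | Order of $\mathcal G_n$ | $\mathcal G_n=O(n^{-1/2})$ if and only if |
|---|---|---|
| $\frac{c}{(t+2)\log(t+2)}$ | $n^{-1/2}+(n\log^{cL}n)^{-2/(\kappa+1)}$ | $\kappa\le3$ |
| $\frac c{t+2}$ | $n^{-1/2}+n^{-2(1+cL)/(\kappa+1)}$ | $\kappa\le3+4cL$ |

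For comparison, take the better of the bounds of Hardt et al. and of Lei and Ying at each $T$, with the second schedule. This bounds the signed expectation of the gap by $n^{-2(1+cL)/(\kappa+2+2cL)}$, which is polynomially larger than $\mathcal G_n$ whenever $\kappa>2+2cL$.

Interpolation does not remove the peak.

**Theorem 3** (Lower Bound under Interpolation). *Let $\kappa>3$ and $\sum_t\alpha_t=\infty$. For all large $n$, there are an iteration $T$ and a problem satisfying Assumptions 1 and 2, with $f_S^*=0$ for every $S$, such that*
$$f(w_T)-f_S(w_T)\gtrsim e^{-2\gamma\tau_n}\,n^{-2/(\kappa+1)}$$
*with probability $\gtrsim1$. In this problem the gap is zero at $t=0$ and tends to zero as $t\to\infty$. The losses and their gradients are $\lesssim1$ on a convex set containing all iterates and minimizers.*

For $\alpha_t=c/((t+2)\log(t+2))$, Theorem 3 gives a mean square error of at least order $n^{-4/(\kappa+1)}(\log n)^{-4c\gamma}$. The example satisfies the assumptions of Zhou, Liang and Zhang, with the convex set above as parameter space. Their Theorems 2 and 3 (arXiv version) therefore fail for every $\kappa>3$. The last summation in the proof of their Theorem 2 omits a factor $(\log T)^{cL}$ from its second term, and our example shows that the dependence on $T$ cannot be removed.

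## 5 Conclusion

We determined the worst-case generalization error of SGD under gradient dominance at every iteration. Convergence controls instability throughout training exactly when the condition number is at most a threshold set by the schedule. Beyond the threshold, the generalization error has a transient peak of polynomial size.

Our hard problems depend on $n$, $T$ and the schedule, and their dimension is exponential in $n$. It remains open how much dimension the peak requires, and how the curve changes for more slowly decaying step sizes.

## Appendix A: Proof of Main Results

### A.1 Proof of Theorem 1

Put $\Delta_t=f_S(w_t)-f_S^*$ and $\zeta_t=\nabla\ell(w_t;z_{\xi_t})-\nabla f_S(w_t)$. Then $\|\zeta_t\|\le\nu$, and $\zeta_t$ has mean zero given $\mathcal F_t=\sigma(S,\xi_0,\dots,\xi_{t-1})$. For $I\subseteq[n]$, let
$$D_I(w)=\frac1n\sum_{i\in I}\big(f(w)-\ell(w;z_i)\big).$$
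Its gradient is bounded by $\nu|I|/n$ and is $(2L|I|/n)$-Lipschitz. Also $D_{[n]}=f-f_S$.

Smoothness and gradient dominance imply that minimizers exist and that
$$\|\nabla f_S(w)\|^2\le2L(f_S(w)-f_S^*),\qquad \tfrac\gamma2\operatorname{dist}(w,\arg\min f_S)^2\le f_S(w)-f_S^*.\tag{4}$$
The second inequality is from Karimi et al. (2016, Theorem 2). We first prove three lemmas.

**Lemma 1.** *If $w$ is an iterate or a minimizer of $f_S$, then $\ell(w;z)\lesssim1$ and $\|\nabla\ell(w;z)\|\lesssim1$ for all $z$. Moreover,*
$$\|\nabla f_S(w_t)\|_{L^4}+\|\operatorname{dist}(w_t,\arg\min f_S)\|_{L^4}\lesssim r_t.$$

*Proof.* With $G_t=\nabla f_S(w_t)$, smoothness gives
$$\Delta_{t+1}\le\Delta_t-\alpha_t\langle G_t,G_t+\zeta_t\rangle+\tfrac L2\alpha_t^2\|G_t+\zeta_t\|^2.\tag{5}$$
Since $L\alpha_t\le1$, the right side is at most
$$\Delta_t-\tfrac{\alpha_t}2\|G_t\|^2+\tfrac{\alpha_t}2\nu^2\le(1-\gamma\alpha_t)\Delta_t+\tfrac{\alpha_t}2\nu^2.$$
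Hence $\Delta_t\le\max\{M,\nu^2/(2\gamma)\}$. The gradient bound follows from (4) and Assumption 1. Assumption 2 for the data set $(z,\dots,z)$ gives $\ell(w;z)\le M+\|\nabla\ell(w;z)\|^2/(2\gamma)$, which bounds the loss.

Now let $Z_t=\Delta_t/r_t^2$ and $\omega_t=\alpha_t^2/r_{t+1}^2$. By (1) and $2c\gamma<1$, we have $\sum_t\omega_t\lesssim1$. Inequality (5) and $1-2\gamma\alpha_t\le e^{-2\gamma\alpha_t}$ give
$$0\le Z_{t+1}\le Z_t+d_t+C\omega_t,\qquad d_t=-\alpha_t\langle G_t,\zeta_t\rangle/r_{t+1}^2.$$
Here $\mathbb E[d_t\mid\mathcal F_t]=0$, and $d_t^2\lesssim\omega_tZ_t$ by (4). Squaring yields
$$1+\mathbb EZ_{t+1}^2\le(1+C'\omega_t)(1+\mathbb EZ_t^2).$$
Thus $\mathbb E\Delta_t^2\lesssim r_t^4$, and (4) finishes the proof. ∎

**Lemma 2.** *Let $H(S,z)$ take values in a Euclidean space, with $\|H\|\le A$ and $\mathbb E_zH(S,z)=0$ for every $S$. Fix $I\subseteq[n]$. Suppose that, for $i\in I$, changing $z_i$ in $S$ changes $H(S,z)$ by at most $\beta_i$, for every $z$. Then*
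$$\Big\|\sum_{i\in I}H(S,z_i)\Big\|_{L^4}\lesssim A\sqrt{|I|}+\sum_{i\in I}\beta_i,\qquad \|\mathbb EH(S,z_i)\|\le\beta_i.$$

*Proof.* We use the reduction of Bousquet et al. (2020). Let $S^{i\to z'}$ be $S$ with $z_i$ replaced by $z'$, and put $X_i=\mathbb E_{z'}H(S^{i\to z'},z_i)$. Then $\|X_i-H(S,z_i)\|\le\beta_i$, and $X_i$ has mean zero given the samples other than $z_i$. This proves the second claim. Also $\|X_i\|\le A$, and changing $z_j$ for $j\in I\setminus\{i\}$ changes $X_i$ by at most $\beta_j$.

Order $I$ so that $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$, and split it into blocks of ranks $[2^k,2^{k+1})$. Apply Proposition 1 to block $k$, conditionally on all samples outside it. The sum of $X_i$ over this block has $L^4$ norm at most $60\cdot2^k\beta_{(2^k)}+4A2^{k/2}$. Now sum over $k$ and use $\sum_k2^k\beta_{(2^k)}\le2\sum_i\beta_i$. ∎

The next lemma localizes the known analysis of empirical minimizers to a subset of the sample. Its comparison of neighboring optimal values follows the ideas of Charles and Papailiopoulos (2018), Lei and Ying (2021), and Nguyen-Cung and Nguyen (2026).

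**Lemma 3.** *Let $I\subseteq[n]$ be determined by the sample path $\xi=(\xi_t)_t$, with $|I|\le m\le n$. Then*
$$\|D_I(w_T)\|_{L^2}\lesssim\frac{\sqrt m}n+\frac mn\,r_T^2.$$

*Proof.* Let $\pi$ be a measurably chosen minimizer of $f_S$ nearest to $w_T$. Condition on $\xi$, so that $I$ is fixed and $\pi$ is a function of $S$.

Since $\|\nabla f_{S^{i\to z}}(\pi)\|\le\nu/n$, Assumption 2 gives
$$0\le f_{S^{i\to z}}(\pi)-f^*_{S^{i\to z}}\le\frac{\nu^2}{2\gamma n^2}.$$
Therefore $\ell(\pi;z')-\ell(\pi;z)$ is within $\nu^2/(2\gamma n)$ of $n(f^*_{S^{i\to z'}}-f^*_{S^{i\to z}})$, which does not depend on $z_i$. So Lemma 2 applies to $H(S,z)=f(\pi)-\ell(\pi;z)$, with $\beta_i=\nu^2/(\gamma n)$ and $A\lesssim1$. It yields
$$\|D_I(\pi)\|_{L^2}\lesssim\sqrt m/n,\qquad \mathbb ED_I(\pi)\lesssim m/n^2.$$

Let $S'$ be obtained from $S$ by resampling the entries in $I$. Then $\mathbb E[f_{S'}\mid S]=f_S+D_I$, and so $\nabla D_I(\pi)=\mathbb E[\nabla f_{S'}(\pi)\mid S]$. By Jensen's inequality, (4), and $\mathbb Ef_{S'}^*=\mathbb Ef_S^*$,
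$$\mathbb E\|\nabla D_I(\pi)\|^2\le2L\,\mathbb E[f_{S'}(\pi)-f^*_{S'}]=2L\,\mathbb ED_I(\pi)\lesssim m/n^2.$$
Since $\|\nabla D_I\|\le\nu m/n$, it follows that $\|\nabla D_I(\pi)\|_{L^4}\lesssim m^{3/4}/n$.

These bounds are uniform in $\xi$, so they also hold unconditionally. Expanding $D_I$ around $\pi$ and using Hölder's inequality and Lemma 1, we obtain
$$\|D_I(w_T)\|_{L^2}\lesssim\frac{\sqrt m}n+\frac{m^{3/4}}n\,r_T+\frac mn\,r_T^2.$$
The middle term is the geometric mean of the other two. ∎

We now prove the theorem. If $m_T\ge n$, apply Lemma 3 with $I=[n]$. Otherwise let $m=m_T$, $I=\{\xi_0,\dots,\xi_{m-1}\}$ and $J=[n]\setminus I$. Lemma 3 gives the required bound on $D_I(w_T)$, so it remains to treat $D_J(w_T)$.

Fix $\xi$, and run SGD on two data sets that differ only at $i\in J$. The distance $\delta_t$ between the runs satisfies
$$\delta_{t+1}\le(1+L\alpha_t)\delta_t+\nu\alpha_t\mathbf 1\{\xi_t=i\}.$$
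Hence $\delta_t\le\beta_{i,t}$, where
$$\beta_{i,t}:=\nu\sum_{m\le s<t:\ \xi_s=i}\alpha_se^{L(\tau_t-\tau_{s+1})},\qquad\sum_{i\in J}\beta_{i,t}\le\frac\nu Le^{L(\tau_t-\tau_m)}.$$
The function $f-\ell(\cdot;z)$ is $\nu$-Lipschitz, and its gradient is $2L$-Lipschitz. Both are bounded at the iterates. Applying Lemma 2 to each, and then averaging over $\xi$, gives
$$\|D_J(w_t)\|_{L^4}+\|\nabla D_J(w_t)\|_{L^4}\lesssim n^{-1/2}+s_t,\qquad s_t:=\frac{e^{L(\tau_t-\tau_m)}}n.\tag{6}$$

If $s_T\le n^{-1/2}$, we are done. Otherwise let $t_0\le T$ be the first $t\ge m$ with $s_t\ge n^{-1/2}$. Then $s_{t_0}\le en^{-1/2}$, so $\|D_J(w_{t_0})\|_{L^2}\lesssim n^{-1/2}$. Also $t_0\ge\sqrt n$ by (1), so $\sum_{t\ge t_0}\alpha_t^2\lesssim n^{-1/2}$. By Taylor's formula and Lemma 1,
$$D_J(w_T)=D_J(w_{t_0})-\sum_{t=t_0}^{T-1}\alpha_t\langle\nabla D_J(w_t),\nabla f_S(w_t)\rangle-\sum_{t=t_0}^{T-1}\alpha_t\langle\nabla D_J(w_t),\zeta_t\rangle+O(n^{-1/2}).$$

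The product $s_tr_t$ is proportional to $e^{(L-\gamma)\tau_t}$, and $L>\gamma$. By (6), Lemma 1 and Hölder's inequality, the first sum has $L^2$ norm
$$\lesssim\sum_{t<T}\alpha_ts_tr_t\lesssim s_Tr_T.$$
The second sum is a martingale, because $J$ is $\mathcal F_m$-measurable. Since $\alpha_t\lesssim r_t^2$ by (1), its second moment is
$$\lesssim\sum_{t<T}\alpha_t^2s_t^2\lesssim\sum_{t<T}\alpha_t(s_tr_t)^2\lesssim(s_Tr_T)^2.$$
Finally, Definition 1 gives $s_T\le mr_T/n$, so $s_Tr_T\le\Gamma_T$. This proves the $L^2$ bound. Chebyshev's inequality gives the probabilistic statement. ∎

### A.2 Proof of Corollary 1

Put $\mu=2/(\kappa+1)$ and $m=\min\{m_T,n\}$. Since $r_T^2=e^{-\mu(L+\gamma)\tau_T}$, inequality (2) gives $\Gamma_T\le4(m/n)\Lambda_m^{-\mu}$. We have $\Lambda_m\ge m$, and $\Lambda_n\le(n/m)^2\Lambda_m$ by (1). Therefore
$$\Gamma_T\le4n^{-1/2}\ \text{ if }\kappa\le3,\qquad\Gamma_T\le4\Lambda_n^{-\mu}\ \text{ if }\kappa>3.\tag{7}$$
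Conversely, take the first $T$ with $e^{(L+\gamma)\tau_T}\ge\Lambda_n$. Then $m_T\ge n$ and $\Gamma_T\asymp\Lambda_n^{-\mu}$. The claim now follows from Theorems 1 and 2. ∎

### A.3 Proof of Theorems 2 and 3

Dividing $\ell$ by $\gamma$ and multiplying the step sizes by $\gamma$ leaves the iterates unchanged. So we may assume $\gamma=1$, $L=\kappa$ and $\alpha_t\le1/(\kappa(t+1))$.

Replacing $\ell(w;z)$ by $\lambda^2\ell(w/\lambda;z)$ and $w_0$ by $\lambda w_0$ preserves $L$ and $\gamma$. It multiplies $\nu$ by $\lambda$, and it multiplies $M$ and the gap by $\lambda^2$. So it suffices to give examples with $M=\nu=3$.

**Proposition 2.** *Let $\kappa>3$, let $n\ge n_0(\kappa)$, and let $m$ be an integer with $\sqrt n\le m\le n$. Suppose that $Q:=e^{(\kappa+1)(\tau_T-\tau_m)}$ satisfies $4Q\ge\sqrt n$, and that either*

*(a) $4Q\ge me^{-\tau_m}$, or (b) $4Q\ge m$.*

*Then there is a problem satisfying Assumptions 1 and 2 with*
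$$\mathbb E[f(w_T)-f_S(w_T)]\gtrsim r_T^2\,m/n.$$
*In case (b), it can be chosen with $f_S^*=0$ for all $S$.*

*Proof.* We define the problem and then follow SGD through it.

**Parameters.** Let $\mathcal D$ be uniform on $[N]$, where $N=2n$. The parameter is
$$w=(x,y,u,v)\in\mathbb R\times\mathbb R^N\times\mathbb R^N\times(\mathbb R^2)^{\otimes N},\qquad w_0=(1,0,0,0).$$
Let $k\in(0,1)$ be the absolute constant of Lemma 5 below, and set
$$\eta=10^{-3},\qquad r=e^{-\tau_T},\qquad R=\frac{k}{16}e^{-\tau_m-2},\qquad a=\frac{\eta r}\kappa,\qquad h=\frac{\eta R}{\kappa Q}.$$
The condition $4Q\ge\sqrt n$ gives $Nh^2\le R^2$. For large $n_0$, it also gives $r\le R/2$ and $\tau_T\ge\tau_m+2$.

**The loss.** Define
$$\psi(s)=\begin{cases}0,&s\le0,\\ s^2/2,&0\le s\le1,\\ 1-(2-s)^2/2,&1\le s\le2,\\ 1,&s\ge2,\end{cases}\qquad\Psi(v)=\psi(\|v\|).$$
For $\theta\in\mathbb R^N$, define the unit vector $\phi(\theta)=\bigotimes_{j=1}^N(\cos\theta_j,\sin\theta_j)$. This product feature map is used, for example, by Stoudenmire and Schwab (2016). Let $P_j$ act on the $j$-th tensor factor as the orthogonal projection onto the span of $(1,1)$, and as the identity on the other factors.

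The clock potential is
$$g(x)=\frac{x^2}2+\int_0^{|x|}b(s)\,ds,\qquad b(s)=\min\{s,r\}+\min\{(s-R)_+,R\}.$$
We use five terms $W_i$, each multiplied by a gate $\chi_i(x)$. At most one gate is nonzero at any $x$.

| $i$ | Role | Gate $\chi_i(x)$ | Support | Term $W_i$ |
|---|---|---|---|---|
| 0 | record | $\psi(\frac xR-14)$ | $[14R,\infty)$ | $\eta R^2\big(1+\tanh\frac{y_z}R\big)$ |
| 1 | copy | $\psi(\frac xR-10)-\psi(\frac xR-12)$ | $[10R,14R]$ | $\eta h^2\sum_j\big(1+\tanh\frac{u_j}h\tanh\frac{y_j}h\big)$ |
| 2 | encode | $\psi(\frac xR-6)-\psi(\frac xR-8)$ | $[6R,10R]$ | $\eta h^2\big(1-\Psi(\frac vh-\phi(\frac uh))\big)$ |
| 3 | amplify | $\psi(\frac xr-4)-\psi(\frac xR-4)$ | $[4r,6R]$ | $\kappa a^2\Psi(v/a)$ |
| 4 | decode | $\psi(\frac xr)-\psi(\frac xr-2)$ | $[0,4r]$ | $\eta a^2\Psi(P_zv/a)$ |

With $e_z$ the $z$-th unit vector of $\mathbb R^N$, the losses in the two cases are
$$\text{(a)}\ \ \ell(w;z)=g(x)+\|y-e_z\|^2-\sum_{i=1}^4\chi_iW_i,\qquad\text{(b)}\ \ \ell(w;z)=g(x)-\sum_{i=0}^4\chi_iW_i.$$

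The next two lemmas are proved in Appendix B. Their proofs use only $2r\le R\le1/16$ and $Nh^2\le R^2$, so the choice of $R$ in terms of $k$ is not circular.

**Lemma 4.** *Both losses satisfy Assumptions 1 and 2 with $L=\kappa$, $\gamma=1$ and $M=\nu=3$. In case (b), $0\le\ell\le x^2$. In both cases, for $x>0$,*
$$x\le\partial_x\ell(w;z)\le x+1.01\,b(x)\le2.01x.$$

**Lemma 5.** *There is an absolute constant $k\in(0,1)$ such that, for all $S$ and $\xi$, the sequence $x_t$ is positive and decreasing, $x_t\le e^{-\tau_t}$ for all $t$, and $x_t\ge ke^{-\tau_t}$ for $t\le T$.*

Thus SGD meets the gates in the listed order, and $x_T\in[kr,r]$. Let $m'$ be the first index with $\tau_{m'}\ge\tau_m+1$. Then $\tau_{m'}\le\tau_m+2$, so $x_t\ge16R$ for $t\le m'$.

For $t\ge m$ we have $\alpha_t\le n^{-1/2}$. For large $n_0$, each such step lowers $\log x_t$ by between $\alpha_t$ and $2.02\alpha_t$. Moreover, $\chi_1\ge\frac12$ on $[11R,13R]$ and $\chi_2\ge\frac12$ on $[7R,9R]$. Comparing with the logarithmic lengths of these intervals and of the supports gives
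$$\frac1{30}\le\sum_t\alpha_t\chi_i(x_t)\le1\qquad(i=1,2).\tag{8}$$

**Recording and copying.** Let $\mathcal S\subseteq[N]$ be the set of values that occur in $S$, and put
$$Y_j=\sum_{m\le t<m'}\alpha_t\mathbf 1\{z_{\xi_t}=j\}\le2.$$
By induction, as long as $x_t\ge10R$, the coordinates of $y$ and $u$ are nonnegative and vanish outside $\mathcal S$. The term $W_1$ can only increase them.

Consider a time $t$ with $\chi_1(x_t)>0$. Then $t>m'$, and $\tau_t-\tau_m=O(1)$ by Lemma 5.

- In case (a), $y_{t,j}\ge2Y_j\prod_{s=m}^{t-1}(1-2\alpha_s)\gtrsim Y_j$. Also $h\le1/m$.
- In case (b), each step $s\in[m,m')$ that draws the value $j$ increases $y_j$ by at least $\eta R\alpha_s/3$ while $y_j\le R$. Hence $y_{t,j}\ge\eta RY_j/3$. Also $h\le R/m$.

In both cases $y_{t,j}/h\gtrsim mY_j$. At such a time, $u_j/h$ increases by
$$\eta\alpha_t\chi_1(x_t)\operatorname{sech}^2(u_j/h)\tanh(y_j/h).$$
By (8), the vector $\theta=u/h$ at the end of this phase satisfies
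$$\min\{1,mY_j\}\lesssim\theta_j\le\eta,\qquad\theta_j=0\ \text{ for }j\notin\mathcal S.\tag{9}$$

**Encoding.** Suppose that $u=h\theta$ and $v=ph\phi(\theta)$ with $p\in[0,1]$. This holds at the start of the phase with $p=0$. The gradient of $\Psi$ at $v/h-\phi(\theta)$ is $(p-1)\phi(\theta)$. Since $\|\phi\|\equiv1$, this vector is orthogonal to all partial derivatives of $\phi$, so $\nabla_uW_2=0$.

Thus $u$ stays fixed, and $p$ is replaced by $p+\eta\alpha_t\chi_2(x_t)(1-p)$. By (8), the phase ends with $1-e^{-\eta/30}\le p\le1$.

**Amplifying and decoding.** While $\|v_t\|\le a$, the update in these two phases is
$$v_{t+1}=\big(I+\kappa\alpha_t\chi_3(x_t)I+\eta\alpha_t\chi_4(x_t)P_{z_{\xi_t}}\big)v_t.$$
Each step multiplies the norm by a factor in $[1,e^{\kappa\alpha_t}]$. By induction, up to time $T$,
$$\|v_t\|\le he^{\kappa(\tau_T-\tau_m)}=Re^{\tau_m}a\le a,$$
so the update formula remains valid.

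By Lemma 5, $\chi_3(x_t)=1$ whenever $6r/k\le e^{-\tau_t}\le4R$. These steps have total length at least $\tau_T-\tau_m-O(1)$. Using $\log(1+s)\ge s-s^2/2$ and $\sum_t(\kappa\alpha_t)^2\le2$, we obtain
$$\|v_T\|\gtrsim he^{\kappa(\tau_T-\tau_m)}\gtrsim r.$$

A decoding step adds a nonnegative multiple of $(1,1)$ to one tensor factor, whose index lies in $\mathcal S$. It therefore preserves the product form and moves that factor's angle toward $\pi/4$. Hence $v_T=\|v_T\|\phi(\theta')$, where $\theta_j\le\theta_j'\le\pi/4$, and $\theta'_j=0$ outside $\mathcal S$.

**The gap.** At time $T$, the only nonzero gate is $\chi_4(x_T)\ge k^2/2$, and
$$W_4=\frac\eta4\|v_T\|^2(1+\sin2\theta'_z).$$
The vector $y_T$ is still nonnegative and supported on $\mathcal S$. Let $\hat p_j$ be the frequency of $j$ in $S$. Then
$$f(w_T)-f_S(w_T)=\sum_{j\in\mathcal S}\Big(\hat p_j-\frac1N\Big)\Big(\frac\eta4\chi_4(x_T)\|v_T\|^2\sin2\theta'_j+2y_{T,j}\Big),$$
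where the term $2y_{T,j}$ is absent in case (b). On $\mathcal S$ we have $\hat p_j-1/N\ge1/(2n)$. So (9) gives
$$f(w_T)-f_S(w_T)\gtrsim\frac{r^2}n\sum_{j\in\mathcal S}\min\{1,mY_j\}.\tag{10}$$

Condition on $S$. For $j\in\mathcal S$, choose $i$ with $z_i=j$, and let
$$U=m\sum_{m\le t<m'}\alpha_t\mathbf 1\{\xi_t=i\}\le mY_j.$$
Then $m/n\le\mathbb EU\le2$. Since $m\alpha_t\le1$, we have $\operatorname{Var}U\le\mathbb EU$, and so $\mathbb EU^2\le3\mathbb EU$. The inequality $\min\{1,U\}\ge U/3-U^2/36$ now gives $\mathbb E\min\{1,U\}\ge m/(4n)$.

Finally, $\mathbb E|\mathcal S|\ge2n(1-e^{-1/2})\ge n/2$. Taking expectations in (10) proves the proposition. ∎

*Proof of Theorem 2.* Let $z$ be a fair bit, $\ell(w;z)=w^2/2+z$ and $w_0=0$. Khintchine's inequality gives $\mathbb E|f-f_S|\gtrsim n^{-1/2}$. This suffices if $\Gamma_T\le4n^{-1/2}$ or $n<n_0$.

Otherwise $\kappa>3$ by (7), and $m=\min\{m_T,n\}$ satisfies $mr_T^2>4\sqrt n$. By (2), $m\le T$ and
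$$4Q\ge me^{-\tau_m}\ge mr_T^2\ge\sqrt n.$$
Proposition 2(a) then gives an expected gap $\gtrsim\Gamma_T$. ∎

*Proof of Theorem 3.* Apply Proposition 2(b) with $m=n$ and the first $T$ for which $Q\ge n$. Then $r_T^2\asymp e^{-2\tau_n}n^{-2/(\kappa+1)}$. By (10) and Lemmas 4 and 5, the gap at time $T$ lies in $[0,r_T^2]$. Its mean is $\gtrsim r_T^2$, so it is $\gtrsim r_T^2$ with probability $\gtrsim1$.

The loss at $w_0$ does not depend on $z$, and $0\le\ell(w_t;z)\le e^{-2\tau_t}\to0$. The slab $|x|\le1$ contains all iterates and minimizers. On it, the losses and their gradients are bounded by $3$, by the estimates in Appendix B. ∎

## Appendix B: Proof of Technical Lemmas for the Lower Bound

*Proof of Lemma 4.* Put $\epsilon=0.01$. Let $V=\sum_i\chi_iW_i$ be the sum subtracted in the loss.

**Building blocks.** We have $0\le\Psi\le1$ and $\|\nabla\Psi\|\le1$. The Hessian of $\Psi$ has eigenvalues $\psi''(s)$ and $\psi'(s)/s$ at $s=\|v\|$, so $\nabla\Psi$ is $1$-Lipschitz.

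The vectors $\phi$, $\partial_j\phi$ and $\partial_i\partial_j\phi$ (for $i<j$) are orthonormal, and $\partial_j^2\phi=-\phi$. Hence $\|D\phi[q]\|=\|q\|$ and $\|D^2\phi[q,q]\|\le\sqrt3\|q\|^2$.

Let $\rho_i=R$ for $i\le2$ and $\rho_i=r$ for $i\ge3$. The preceding facts, together with $Nh^2\le R^2$ and $|\tanh'|,|\tanh''|\le1$, give
$$0\le W_i\le\epsilon\rho_i^2,\qquad\|\nabla W_i\|\le\epsilon\rho_i,\qquad|\chi_i'|\le\rho_i^{-1},\qquad|\chi_i''|\le\rho_i^{-2}.\tag{11}$$
Moreover, $\nabla W_3$ is $\kappa$-Lipschitz, and the other $\nabla W_i$ are $\epsilon$-Lipschitz. Finally, $b$ is nondecreasing, $b(s)\le s$, and $1\le g''\le2$.

**Smoothness.** The gradient of $\ell$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere. Outside the support of $\chi_3$, its norm is at most $2+4\epsilon<\kappa$ by (11).

Inside this support, $\psi'^2\le2\min\{\psi,1-\psi\}$ gives $|\chi_3'|\,\|\nabla W_3\|\le\epsilon\sqrt{2(1-\chi_3)}$. For a direction $q=(q_x,q_y,q_u,q_v)$, therefore,
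$$\begin{aligned}|q^\top\nabla^2\ell\,q|&\le(2+\epsilon)q_x^2+2\|q_y\|^2+2\epsilon\sqrt{2(1-\chi_3)}\,|q_x|\|q_v\|+\kappa\chi_3\|q_v\|^2\\&\le(2+2\epsilon)q_x^2+2\|q_y\|^2+\big(2\epsilon(1-\chi_3)+\kappa\chi_3\big)\|q_v\|^2\\&\le\kappa\|q\|^2.\end{aligned}$$

**Size.** For $i\le3$, the support of $\chi_i$ lies in $\{x\ge\rho_i\}$. Also $\chi_4\le x^2/(2r^2)$. Hence $0\le V\le\epsilon x^2$, and so
$$(\tfrac12-\epsilon)x^2\le g(x)-V\le x^2.$$
This gives $\ell\ge0$, $\ell(w_0;z)\le2$, and the bound claimed in case (b). Since $\|\nabla V\|\le2\epsilon$, the gradients for two samples differ by at most $2\sqrt2+4\epsilon\le3$.

**The clock derivative.** The derivatives of the gates vanish outside $[0,6r]\cup[4R,16R]$. On the first interval, $|\chi_i'|\le\min\{x,r\}/r^2$ and $b(x)\ge\min\{x,r\}$. On the second, $b(x)\ge R$. Thus, for $x>0$,
$$|\partial_xV|\le\epsilon\,b(x)\,\mathbf 1\{x\le16b(x)\},\qquad\|\nabla_yV\|\le\epsilon\,b(x).\tag{12}$$
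The second bound holds because $\nabla_yV=0$ unless $x\ge10R$. Since $\partial_x\ell=x+b(x)-\partial_xV$, the stated bounds on $\partial_x\ell$ follow.

**Gradient dominance.** Let $\bar y=\frac1n\sum_ie_{z_i}$. The size estimates show that $f_S$ is minimized where $x=0$ and, in case (a), $y=\bar y$. So
$$f_S-f_S^*\le g(x)+\|y-\bar y\|^2,$$
with the last term absent in case (b).

Let $x>0$ and write $b=b(x)$. Then $2g(x)\le x^2+2xb$. Averaging (12) over $S$ gives
$$(\partial_xf_S)^2\ge(x+b)^2-34\epsilon b^2\ge2g(x)+b^2/2.$$
In case (a), we also have $\|\nabla_yf_S\|^2\ge2\|y-\bar y\|^2-\epsilon^2b^2$. In both cases, therefore, $\|\nabla f_S\|^2\ge2(f_S-f_S^*)$. For $x\le0$ we have $V=0$ and $g'^2\ge2g$, which gives the same conclusion. ∎

*Proof of Lemma 5.* By Lemma 4, $x_{t+1}=(1-\alpha_t\lambda_t)x_t$, where
$$1\le\lambda_t\le1+1.01\,b(x_t)/x_t\le2.01.$$
Since $\alpha_t<1/3$, we get $x_t/4\le x_{t+1}\le(1-\alpha_t)x_t$. This proves all claims except the lower bound.

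Using $\log(1-s)\ge-s-2s^2$ on $[0,0.67]$ and $\sum_t\alpha_t^2\le\pi^2/54$, we have
$$\log x_t\ge-\tau_t-2-1.01\sum_{s<t}\frac{\alpha_sb(x_s)}{x_s}.\tag{13}$$
Also $\alpha_s/x_s\le1/x_{s+1}-1/x_s$. Telescoping shows that, for every level $p>0$,
$$\sum_{s:\ x_s\ge p}\frac{\alpha_s\,p}{x_s}\le4.$$
Since $b(x)\le r+R\,\mathbf 1\{x\ge R\}$, the steps with $x_s\ge r$ contribute at most $8$ to the sum in (13).

Suppose that $x_t$ first falls below $r=e^{-\tau_T}$ at a time $t_1<T$. Then (13) gives $-\tau_T>-\tau_{t_1}-11$. Since $b(x)\le x$, the steps in $[t_1,T)$ contribute at most $\tau_T-\tau_{t_1}\le11$ to the sum. The sum in (13) is therefore at most $19$ for all $t\le T$, and the lemma holds with $k=e^{-22}$. ∎
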